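# Direct estimation of differential networks when every subject has a different network

Claude

*Autonomous unpublished manuscript*

## Summary

Direct estimators recover a sparse difference of two precision matrices without estimating either matrix, but they presume that all subjects in a group have the same network. This paper asks what can be learned when each subject has its own dense network and only the change is shared. Let the change have $s$ nonzero entries among $p$ genes and Frobenius norm at most $R$, where $1\le R^2\le s$. From $n$ matched pairs, a Mantel–Haenszel version of the direct estimator attains error of order $R(s\log p/n)^{1/2}$, although no covariance matrix is sampled twice. Under mild growth conditions this rate is minimax, as is its extension to larger strata. From two unmatched samples of size $n$, the minimax error is of order $R\min(1,s/\log n)$, even under perfect randomization. Matching thus reduces the required number of subjects from exponential to linear in $s$.

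*Some key words*: Differential network; High dimensionality; Incidental parameter; Matched pairs; Minimax rate.

## 1. Introduction

Zhao et al. (2014) showed that the difference $\Delta_0$ between the precision matrices of two groups can be estimated even when both matrices are too dense to be estimated themselves. In their model every subject in a group has the same genetic network. Regulatory networks, however, vary with genotype, age and tissue composition. A disease or drug may alter the same few connections in everyone, against a background that differs from one person to the next. Since direct estimation never learns the background, it is natural to ask whether the subjects need to share one.

To make the question precise, let a subject with precision matrix $\Omega$ produce expression levels distributed as $N(0,\Omega^{-1})$ in the first condition and $N\{0,(\Omega+\Delta_0)^{-1}\}$ in the second. The $p\times p$ matrix $\Delta_0$ is sparse and common to all subjects, while $\Omega$ is only required to be well conditioned. Two designs are considered.

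In the *matched design* there are $K$ strata, such as patients or litters, with unknown matrices $\Omega_1,\ldots,\Omega_K$. The data are independent vectors
$$
X_{ia}\sim N(0,\Omega_i^{-1}),\qquad Y_{ia}\sim N\{0,(\Omega_i+\Delta_0)^{-1}\}\qquad(i=1,\ldots,K;\ a=1,\ldots,m),
$$
and $n=Km$. The usual two-sample problem is $K=1$, and matched pairs are $m=1$.

In the *unmatched design*, $\Omega_1,\ldots,\Omega_{2n}$ are drawn independently from one unknown distribution $G$. Given these, the data are independent vectors
$$
X_i\sim N(0,\Omega_i^{-1}),\qquad Y_i\sim N\{0,(\Omega_{n+i}+\Delta_0)^{-1}\}\qquad(i=1,\ldots,n).
$$
This describes a randomized experiment, so there is no confounding.

This paper determines the minimax rate in both designs. A shared network turns out to be unnecessary for matched samples, while for unmatched samples its absence has an exponential cost.

## 2. Previous approaches

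The theory of Zhao et al. (2014) assumes a mutual incoherence condition and a bound on the $\ell_1$ norm of $\Delta_0$. Penalized versions of their method were studied by Xu & Gu (2016) and Yuan et al. (2017). Cai & Zhang (2021, Theorem 4.1) obtained the Frobenius rate $(s\log p/n)^{1/2}$ assuming only bounded eigenvalues and a bounded Frobenius norm, and Zhao et al. (2024) gave a minimax analysis under $\ell_1$-type conditions. All of these results concern one precision matrix per condition. So does the method of Caballe et al. (2016) for paired expression data, which addresses dependence within pairs.

If heterogeneous subjects are pooled, these methods target $\{E(\Omega+\Delta_0)^{-1}\}^{-1}-(E\Omega^{-1})^{-1}$, which in general is not $\Delta_0$. This resembles the bias that omitted covariates cause in randomized experiments with nonlinear models (Gail et al., 1984).

Nuisance parameters that multiply with the sample were studied by Neyman & Scott (1948). For stratified $2\times2$ tables, the odds ratio estimator of Mantel & Haenszel (1959) remains consistent with many small strata (Breslow, 1981), because its estimating function is affine in the counts of each group separately. The estimator below borrows this idea.

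## 3. Direct estimation from matched samples

### 3·1. *Constrained optimization*

For a matrix $A$, let $|A|_0$, $|A|_1$ and $|A|_\infty$ be the number of nonzero entries and the elementwise $\ell_1$ and $\ell_\infty$ norms. Write $\|A\|_2$ and $\|A\|_{\rm F}$ for the spectral and Frobenius norms, and $|a|$ for the Euclidean norm of a vector.

Let $\hat\Sigma_{Xi}=m^{-1}\sum_aX_{ia}X_{ia}^{\rm T}$, define $\hat\Sigma_{Yi}$ in the same way, and denote their means by $\Sigma_{Xi}$ and $\Sigma_{Yi}$. The identity $\Sigma_{Xi}\Delta_0\Sigma_{Yi}=\Sigma_{Xi}-\Sigma_{Yi}$ used by Zhao et al. (2014) is affine in each covariance matrix. By independence,
$$
\Psi(\Delta)=K^{-1}\sum_{i=1}^K(\hat\Sigma_{Xi}\Delta\hat\Sigma_{Yi}-\hat\Sigma_{Xi}+\hat\Sigma_{Yi})
$$
therefore has mean zero at $\Delta_0$, even when every sample covariance matrix has rank one. The products must be formed within strata before averaging.

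For $t\ge1$, let $\hat\Delta(t)$ solve the linear program
$$
\min_{\Delta=\Delta^{\rm T}}|\Delta|_1\quad\text{subject to}\quad|\Psi(\Delta)|_\infty\le\lambda(t)=C_0\left\{\left(1+\frac{t^2}m\right)\frac{\log p}n\right\}^{1/2},\tag{1}
$$
where $C_0$ is the constant in Lemma A1. Set $\hat\Delta(t)=0$ if (1) is infeasible.

### 3·2. *Tuning*

Ideally $t$ would equal $\|\Delta_0\|_{\rm F}$. Let $\hat t$ be the largest $t\in\{1,2,4,\ldots\}$ with $\|\hat\Delta(t)\|_{\rm F}>t/4$, or $\hat t=1$ if there is none. The search is finite, since $\hat\Delta(t)=0$ once $\lambda(t)\ge|\Psi(0)|_\infty$. The proposed estimator is $\hat\Delta=\hat\Delta(\hat t)$. It requires neither the sparsity nor the size of $\Delta_0$.

## 4. Theoretical properties

Two conditions define the parameter space.

*Condition* 1. The difference satisfies $|\Delta_0|_0\le s$ and $\|\Delta_0\|_{\rm F}\le R$.

*Condition* 2. For a fixed $\kappa>1$, the eigenvalues of every $\Omega_i$ and $\Omega_i+\Delta_0$ lie in $[\kappa^{-1},\kappa]$, almost surely if the $\Omega_i$ are random.

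The $\Omega_i$ need not be sparse, incoherent or similar to one another. Condition 2 gives $\|\Delta_0\|_2\le\kappa$, so $\|\Delta_0\|_{\rm F}^2\le\kappa^2s$ and only constants are lost by taking $R^2\le s$. Throughout, $n,p\ge2$, and $c$ and $C$, with or without subscripts, are positive constants depending only on $\kappa$.

**Theorem 1.** *In the matched design, let Conditions 1 and 2 hold, with $n\ge C_1s\log p$ and $mn\ge(\log p)^3$. Then, with probability at least $1-p^{-1}$,*
$$
\|\hat\Delta-\Delta_0\|_{\rm F}^2\le C\left(1+\frac{\|\Delta_0\|_{\rm F}^2}m\right)\frac{s\log p}n.\tag{2}
$$
*On the same event, if all nonzero entries of $\Delta_0$ have magnitude at least $2\tau$, the number of incorrect signs after thresholding $\hat\Delta$ at $\tau$ is at most $\tau^{-2}$ times the right-hand side of* (2).

When $\|\Delta_0\|_{\rm F}$ is bounded, as in Zhao et al. (2014) and Cai & Zhang (2021), this is the rate known for homogeneous groups. Giving each pair its own network then costs only a constant factor. For larger changes there is an inflation factor, which disappears once the strata have size $\|\Delta_0\|_{\rm F}^2$. The next result shows that no estimator avoids it.

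**Theorem 2.** *In the matched design, let $16\le s\le p/100$ and $0<R^2\le s$. For all $K$ and $m$ and every estimator $\tilde\Delta$, there are parameters satisfying Conditions 1 and 2 for which, with probability at least $1/2$,*
$$
\|\tilde\Delta-\Delta_0\|_{\rm F}^2\ge c\min\left\{R^2,\ \left(1+\frac{R^2}m\right)\frac{s\log(p/s)}n\right\}.
$$

Under the assumptions of both theorems and $s\le p^{1/2}$, the bounds match, with the zero estimator attaining $R^2$. The inflation arises because a block of changed genes can mask changes elsewhere, if it is connected to the other genes differently in each stratum.

Without matching, the rate is very different.

**Theorem 3.** *In the unmatched design, let $16\le s\le p$ and $1\le R^2\le s$, and put $\psi=R\min(1,s/\log n)$.*

(a) *If $s\log p\le n^{1/2}$, there is an estimator $\tilde\Delta$ such that, under Conditions 1 and 2, $\|\tilde\Delta-\Delta_0\|_{\rm F}\le C\psi$ with probability at least $1-n^{-1}$.*

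(b) *For every $n$, there are two choices of $(G,\Delta_0)$ satisfying Conditions 1 and 2 whose data distributions are within total variation distance $1/10$. In one, $\Delta_0$ is diagonal. In the other it has at least $s/8$ edges, each of magnitude at least $c\psi s^{-1/2}$. Consequently every estimator has Frobenius error at least $c\psi$ with probability at least $2/5$ under one of them.*

Take $R^2=s$. With fewer than $e^{cs}$ unmatched subjects, a differential network with no edges cannot be distinguished from one with $s/8$ edges of constant strength. By Theorem 1, order $s\log p+(\log p)^3$ matched pairs recover all but any fixed fraction of those edges. The obstacle is that a precision matrix with unequal eigenvalues and random orientation yields spherical data, yet responds to a given change as a scalar matrix would respond to a larger one.

## 5. Discussion

When the stratum networks are drawn from $G$, each of the two samples has the same distribution in the matched-pair and unmatched designs. The entire gap between Theorems 1 and 3 comes from the pairing. A logarithmic rate is familiar from normal deconvolution (Carroll & Hall, 1988); here it governs a finite-dimensional treatment effect in a randomized experiment.

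Unknown means specific to each stratum and condition can be removed by orthogonal contrasts, which turn $m+1$ observations into $m$. Independence of the two conditions within a stratum, given its network, is essential to the unbiasedness of $\Psi$. The estimator in Theorem 3(a) serves only to establish the rate, and finite-sample performance has not been studied here. Exact recovery of every edge at the optimal sample size, without incoherence, remains open.

## Appendix

### *Proof of Theorem 1*

**Lemma A1.** *If $n\ge s\log p$ and $mn\ge(\log p)^3$, then for a suitable $C_0$, $|\Psi(\Delta_0)|_\infty\le\lambda(\|\Delta_0\|_{\rm F})$ with probability at least $1-(2p)^{-1}$.*

*Proof.* Take $R=\|\Delta_0\|_{\rm F}$, $A_i=\hat\Sigma_{Xi}-\Sigma_{Xi}$ and $B_i=\hat\Sigma_{Yi}-\Sigma_{Yi}$. Then
$$
\Psi(\Delta_0)=K^{-1}\sum_i\{A_i(\Delta_0\Sigma_{Yi}-I)+(\Sigma_{Xi}\Delta_0+I)B_i+A_i\Delta_0B_i\}.
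$$
Fix an entry $(j,l)$ and let $u$ be a large multiple of $\log p$. Each bound below fails with probability at most $Ce^{-u}$, so a union bound over entries will finish the proof.

The first two terms are averages of $n$ independent centred variables with bounded subexponential norms. By Bernstein's inequality they are at most $C(u/n)^{1/2}$ in magnitude. For the third, assume $R>0$ and put $v_i=\Delta_0A_ie_j$. Conditionally on the first sample, the same inequality bounds this term by
$$
Cn^{-1}\Big\{\Big(um\sum_i|v_i|^2\Big)^{1/2}+u\max_i|v_i|\Big\}.\tag{A1}
$$
Regressing $X_{ia}$ on its $j$th coordinate gives
$$
A_ie_j=(\chi_i/m-1)\Sigma_{Xi}e_j+m^{-1}\chi_i^{1/2}g_i,
$$
where $\chi_i\sim\chi^2_m$ and $g_i$ is an independent centred normal vector with covariance at most $\kappa^2I$. The variables $V_i=(\chi_i^{1/2}-m^{1/2})^2+|\Delta_0g_i|^2/R^2$ are independent with bounded subexponential norms, and $m|v_i|^2\le CR^2V_i(1+V_i/m)$.

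Let $\rho=1+(u+\log K)/m$. A union bound gives $\max_iV_i\le Cm\rho$, and hence $\max_i|v_i|\le CR\rho$. The truncated variables $V_i(1+V_i/m)1(V_i\le Cm\rho)$ have bounded means and subexponential norms at most $C\rho$, so their sum is at most $C(K+\rho^2u)$. Thus (A1) is at most
$$
CR\left\{\left(\frac u{mn}\right)^{1/2}+\frac un+\frac{u(u+\log K)}{mn}\right\}.
$$
The second term is at most $C(u/n)^{1/2}$ because $R^2\le\kappa^2s\le Cn/u$. The third is at most a multiple of the first because $(u+\log K)^3\le Cmn$. □

The next proof is a version of the small-ball method of Koltchinskii & Mendelson (2015).

**Lemma A2.** *If $n\ge C_1s\log p$, then with probability at least $1-(2p)^{-1}$, every $H$ with $|H|_1\le2s^{1/2}\|H\|_{\rm F}$ satisfies*
$$
K^{-1}\sum_i{\rm tr}(H^{\rm T}\hat\Sigma_{Xi}H\hat\Sigma_{Yi})\ge c\|H\|_{\rm F}^2.
$$

*Proof.* Take $\|H\|_{\rm F}=1$. The left-hand side is the average over $b=1,\ldots,m$ of $n^{-1}\sum_{i,a}(X_{ia}^{\rm T}HY_{i,a+b})^2$, with $a+b$ taken modulo $m$. For fixed $b$ this involves $n$ independent pairs $(x_l,y_l)$.

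The second moment of $x_l^{\rm T}Hy_l$ is at least $\kappa^{-2}$, and its fourth moment is at most nine times the square of the second. With $\varphi(t)=\min(t^2,1)$, the Paley–Zygmund inequality gives $E\varphi(x_l^{\rm T}Hy_l)\ge c_0$. By symmetrization and contraction, with independent signs $\varepsilon_l$,
$$
E\sup_H\Big|n^{-1}\sum_l\{\varphi(x_l^{\rm T}Hy_l)-E\varphi(x_l^{\rm T}Hy_l)\}\Big|\le Cs^{1/2}E\Big|n^{-1}\sum_l\varepsilon_lx_ly_l^{\rm T}\Big|_\infty\le C\Big(\frac{s\log p}n\Big)^{1/2}.
$$
This is below $c_0/4$ for large $C_1$. By the bounded differences inequality, the supremum is below $c_0/2$ for every $b$, except with probability $me^{-cn}\le(2p)^{-1}$. □

*Proof of Theorem* 1. Work on the events of both lemmas. Let $t\ge\max(1,\|\Delta_0\|_{\rm F})$ and $H=\hat\Delta(t)-\Delta_0$. Since $\Delta_0$ is feasible, the $\ell_1$ norm of $H$ off the support of $\Delta_0$ is at most that on it. Hence $|H|_1\le2s^{1/2}\|H\|_{\rm F}$, and
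$$
c\|H\|_{\rm F}^2\le{\rm tr}[H^{\rm T}\{\Psi(\Delta_0+H)-\Psi(\Delta_0)\}]\le4s^{1/2}\lambda(t)\|H\|_{\rm F}.
$$
So $\|H\|_{\rm F}\le Cs^{1/2}\lambda(t)$, which is at most $t/8$ for large $C_1$.

Among such $t$, the inequality defining $\hat t$ therefore fails if $t\ge8\|\Delta_0\|_{\rm F}$ and holds if $t<2\|\Delta_0\|_{\rm F}$. Thus $\|\Delta_0\|_{\rm F}\le\hat t\le\max(1,8\|\Delta_0\|_{\rm F})$, which gives (2). An incorrect sign requires an error of at least $\tau$ in that entry. □

### *Proof of Theorem 2*

Hiding a signal in a random direction is standard in detection problems (Ingster et al., 2010). Many orthogonal directions are needed here. They are handled with a Stein kernel, as in Ledoux et al. (2015), obtained from small rotations, as in Chatterjee & Meckes (2008).

**Lemma A3.** *Let $U$ be uniform among $r\times q$ matrices with orthonormal columns, where $r\ge2$. Let $M$ be a fixed $\ell\times q$ matrix and $\Xi$ an independent $\ell\times r$ standard normal matrix. For any positive semidefinite $\Gamma$, the Kullback–Leibler divergence of the law of $MU^{\rm T}+\Xi$ from the law with independent $N(0,I+\Gamma)$ columns is at most*
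$$
r\|MM^{\rm T}/(r-1)-\Gamma\|_{\rm F}^2+\|M\|_{\rm F}^4/(r-1)^2.
$$

*Proof.* The law of $S=MU^{\rm T}$ is invariant under right rotations, so for smooth $f$,
$$
E\sum_\gamma(S_{\gamma j}\partial_{\gamma i}-S_{\gamma i}\partial_{\gamma j})\{S_{\alpha j}f(S)\}=0.
$$
Sum over $j\ne i$, use $SS^{\rm T}=MM^{\rm T}$, and regard matrices as vectors. This gives $E\{Sf(S)\}=E\{\mathcal T\nabla f(S)\}$, where
$$
(r-1)\mathcal T_{\alpha i,\gamma j}=(MM^{\rm T})_{\alpha\gamma}1(i=j)-S_{\alpha j}S_{\gamma i}.
$$
Let $\mathcal G$ act as $\Gamma$ on each column and put $Z=S+\Xi$. Gaussian integration by parts in $\Xi$ yields
$$
E\{Zf(Z)\}=(I+\mathcal G)E\nabla f(Z)+E\{(\mathcal T-\mathcal G)\Xi f(Z)\}.
$$
If $\phi$ is the density of $Z$ and $\phi_0$ is the reference density, it follows that
$$
(I+\mathcal G)\nabla\log(\phi/\phi_0)(Z)=E\{(\mathcal T-\mathcal G)\Xi\mid Z\}.
$$
The Gaussian logarithmic Sobolev inequality (Gross, 1975) bounds the divergence by $E|(I+\mathcal G)^{1/2}\nabla\log(\phi/\phi_0)(Z)|^2/2$, which is at most $E\|\mathcal T-\mathcal G\|_{\rm F}^2/2$. Separating the two terms of $\mathcal T$ proves the claim. □

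*Proof of Theorem* 2. Put $r=\lfloor s/2\rfloor$, $q=\lfloor s/8\rfloor$ and $N=\lfloor(p-r)/(2q)\rfloor\ge3p/s$. For small $c_1$ and then small $c_2$, set
$$
\delta=c_1Rs^{-1/2},\qquad h=c_2\min[\delta,\{(1+R^2/m)\log(p/s)/n\}^{1/2}].
$$
Choose $qN$ vectors $v_{lj}\in\mathbb R^{p-r}$ with disjoint supports, each having two nonzero entries equal to $2^{-1/2}$. For $T\in\{1,\ldots,N\}^q$, let $V_T$ have columns $v_{lT_l}$, and put
$$
\Delta_T={\rm diag}(\delta I_r,\,-hV_TV_T^{\rm T}).
$$
These matrices satisfy Condition 1. A Hamming ball of radius $q/2$ has at most $2^qN^{q/2}$ points, so there is a set $\mathcal C$ of at least $(N/4)^{q/2}$ words at mutual distance at least $q/2$. Then $\log|\mathcal C|\ge\max\{(q/4)\log(p/s),4\log2\}$, and distinct words have $\|\Delta_T-\Delta_{T'}\|_{\rm F}^2\ge qh^2$.

By Fano's inequality with $c_2$ small, it suffices to give the $\Omega_i$ a prior for each $T$ such that the resulting data laws satisfy
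$$
{\rm KL}(P_T\|P_*)\le Cnqh^2/(1+R^2/m),\tag{A2}
$$
where $P_*$ does not depend on $T$ and $C$ does not depend on $c_2$. If $R^2\le m$, take $\Omega_i=I$ and let $P_*$ correspond to $h=0$. The divergence is then at most $Cnqh^2$.

If $R^2>m$, let $\beta^2=h(1+\delta)/\delta$. Draw $U$ as in Lemma A3, independently in each stratum, and put
$$
B=\beta UV_T^{\rm T},\qquad\Omega(a)=\begin{pmatrix}aI_r&-B\\-B^{\rm T}&I+B^{\rm T}B/a\end{pmatrix}.
$$
Give the stratum the matrix $\Omega(1)$. Then $\Omega(1)+\Delta_T=\Omega(1+\delta)$, and Condition 2 holds for small $c_1$ and $c_2$.

Under $\Omega(a)$, the last $p-r$ coordinates form a standard normal vector $w$, and the first $r$ are conditionally $N(Bw/a,I/a)$. Stack the $2m$ vectors $w$ of a stratum as the rows of $W$, and let $D$ be diagonal with the corresponding values of $a^{-1/2}$. After multiplying each row by $a^{1/2}$, the first $r$ coordinates form the matrix $MU^{\rm T}+\Xi$, with $M=\beta DWV_T$.

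Apply Lemma A3 conditionally on $W$, with $\Gamma=\beta^2qD^2/(r-1)$. Neither $\Gamma$ nor the law of $W$ depends on $T$. The matrix $F=WV_T$ is standard normal, so
$$
E\|FF^{\rm T}-qI\|_{\rm F}^2=2m(2m+1)q,\qquad E\|F\|_{\rm F}^4=2mq(2mq+2).
$$
The divergence per stratum is therefore at most $C\beta^4m^2q/r\le Cm^2qh^2/R^2$. Summing over strata gives (A2). □

### *Proof of Theorem 3*

*Proof of Theorem* 3(a). If $\log n\le C_2s$, use the zero estimator. Otherwise, with $C_2$ large, put $d=\min(p,2s)$, $a=\kappa Rs^{1/2}/2$ and $\rho^2=c_3\log n\ge64d$.

Let $T$ be a set of $d$ coordinates containing the nonzero rows of $\Delta_0$. By the Schur complement formula, a subject's two marginal precision matrices on $T$ differ by $(\Delta_0)_{TT}$. Their eigenvalues lie in $[\kappa^{-1},\kappa]$ and $\Delta_0$ has nuclear norm at most $Rs^{1/2}$, so their log determinants differ by at most $2a$. Comparing densities and integrating over $G$ gives, for every ball $B\subset\mathbb R^T$,
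$$
e^{-a}\le\frac{E\{1(Y_T\in B)\exp(Y^{\rm T}\Delta_0Y/2)\}}{{\rm pr}(X_T\in B)}\le e^a.\tag{A3}
$$
For every $T$ of size $d$, fix a $1/8$-net of the unit sphere of $\mathbb R^T$ with at most $17^d$ points. For a net point $u$, let $B_u$ have centre $\rho u$ and radius $\rho/8$, and define
$$
\ell_{T,u}(\Delta)=\log\frac{\sum_i1(Y_{iT}\in B_u)\exp(Y_i^{\rm T}\Delta Y_i/2)}{\sum_i1(X_{iT}\in B_u)}.
$$
Enumerate the rational symmetric matrices with at most $s$ nonzero entries. Let $\tilde\Delta$ be the first for which $|\ell_{T,u}|\le a+2$ for all $u$ and all $T$ containing its nonzero rows, or zero if there is none.

Each $B_u$ has volume at least one, and both marginal densities exceed $e^{-C\rho^2}$ on it. For small $c_3$ and $T$ as in (A3), the summands in $\ell_{T,u}(\Delta_0)$ are thus at most $n^{1/20}$ and have means at least $n^{-1/20}$. By Hoeffding's inequality, all these sums have relative error at most $1/2$, except with probability $4(17p)^d\exp(-n^{4/5}/2)\le n^{-1}$. On this event $|\ell_{T,u}(\Delta_0)|\le a+\log3$, so by continuity a qualifying rational matrix exists.

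Put $H=\tilde\Delta-\Delta_0$. Choose $T$ containing the nonzero rows of both matrices, and $u$ within $1/8$ of a unit eigenvector of $H_{TT}$ whose eigenvalue has the largest magnitude. On $B_u$, the form $y^{\rm T}H_{TT}y$ has constant sign and magnitude at least $7\rho^2\|H\|_2/16$. Hence
$$
7\rho^2\|H\|_2/32\le|\ell_{T,u}(\tilde\Delta)-\ell_{T,u}(\Delta_0)|\le2a+4.
$$
Since $Rs^{1/2}\ge1$, it follows that $\|H\|_{\rm F}\le(2s)^{1/2}\|H\|_2\le CRs/\log n$. □

Part (b) needs two lemmas. Write $J_a=[1-a,1+a]$, and fix $\eta\le1/8$ with $J_{3\eta}\subset[\kappa^{-1},\kappa]$. Let $k\ge1$ be an integer, and let
$$
d=4k,\qquad0<\delta\le\eta/2,\qquad b=k\delta,\qquad L\ge k.
$$
A signed measure, or its density, is called *negligible* if its total variation norm is at most $Ce^{-L}$.

Consider a finite measure $G$ on symmetric $d\times d$ matrices with eigenvalues in $J_{2\eta}$, invariant under orthogonal conjugation. Let $A$ and $B$ be its images under
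$$
\omega_X=1/(\Omega^{-1})_{11},\qquad\omega_Y=1/\{(\Omega+\delta I)^{-1}\}_{11}-\delta.
$$
Such a pair $(A,B)$ is called *attainable*. Sums of attainable pairs are attainable. Scalar matrices attain $(\mu,\mu)$ for every finite positive measure $\mu$ on $J_{2\eta}$. If $G$ is a probability measure and $\Delta_0=\delta I$, characteristic functions show that
$$
X\sim\int N(0,I/\omega)\,A({\rm d}\omega),\qquad Y\sim\int N\{0,I/(\omega+\delta)\}\,B({\rm d}\omega).\tag{A4}
$$
The aim is to make $B$ almost exactly a translate of $A$.

On $J_{3\eta}$ define $z(\omega)=-\delta^{-1}\log(1+\delta/\omega)$. There $1/3\le z'\le3$, and each derivative of $z$ is bounded uniformly in $\delta$. Extend $z$ to an increasing diffeomorphism of the line.

**Lemma A4.** *There is a constant $t_0>0$ with the following property. Let $(\zeta,t)$ be distributed according to a positive measure of mass at most $C$ on $z(J_\eta)\times[0,t_0/L]$, and let $\xi$ be independent and standard normal. The pair of distributions of*
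$$
z^{-1}(\zeta-bt+t^{1/2}\xi),\qquad z^{-1}(\zeta+bt+t^{1/2}\xi)
$$
*differs negligibly from an attainable pair of the same mass.*

*Proof.* It suffices to treat fixed $\zeta$ and $t>0$. For $0\le h\le\eta\delta/3$ and a uniformly distributed orthogonal matrix $O$, define $\Omega$ by
$$
I+\delta\Omega^{-1}=e^{-\delta\zeta}O\,{\rm diag}(e^hI_{2k},e^{-h}I_{2k})O^{\rm T}.
$$
Its eigenvalues $z^{-1}(\zeta\mp h/\delta)$ lie in $J_{2\eta}$. Let $D\sim{\rm Beta}(k,k)$ and $S=\log\{De^h+(1-D)e^{-h}\}$. Since $I-\delta(\Omega+\delta I)^{-1}=(I+\delta\Omega^{-1})^{-1}$, the variables $z(\omega_X)$ and $z(\omega_Y)$ have the laws of $\zeta-S/\delta$ and $\zeta+S/\delta$.

For any $h>0$, a change of variables shows that $S$ has density proportional to
$$
e^{kS}(\cosh h-\cosh S)^{k-1}1(|S|<h).\tag{A5}
$$
A mixture of these densities is exactly normal. The argument uses a fact familiar from the Hartman–Watson law (Yor, 1980). The derivative of $({\rm arccosh}\,x)^2/2$ is $\int_0^\infty(x+\cosh y)^{-1}{\rm d}y$, which is completely monotone. Hence $\exp\{-({\rm arccosh}\,x)^2/(2v)\}$ is completely monotone for $v>0$, and it vanishes at infinity. By Bernstein's theorem it is a positive mixture of the functions
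$$
e^{-\theta x}=\frac{\theta^k}{(k-1)!}\int_x^\infty(y-x)^{k-1}e^{-\theta y}\,{\rm d}y\qquad(\theta>0).
$$
Taking $x=\cosh S$ and $v=\delta^2t$ shows that $\exp\{kS-S^2/(2v)\}$ is a positive mixture of (A5). Thus $h$ can be drawn independently of $D$ so that $S/\delta\sim N(bt,t)$.

It remains to control $h$. The event $D\ge3/4$ has probability at least $e^{-Ck}$, and on it $S\ge h/2$ by concavity of the logarithm. Since $bt\le t_0$, for small $t_0$,
$$
{\rm pr}(h>\eta\delta/3)\le e^{Ck}\,{\rm pr}(S/\delta>\eta/6)\le\exp\{Ck-\eta^2L/(288t_0)\}\le e^{-L}.
$$
Replace $h$ by zero on this event. □

**Lemma A5.** *There is a constant $\gamma\in(0,1)$ such that, with $\epsilon=\gamma b/L$ and $\mathcal S$ denoting translation to the right by $\epsilon$, some attainable pair of probability measures has $\mathcal SA-B$ negligible.*

*Proof.* The small constants $x_0$, $\theta_0$ and $\gamma$ are chosen in that order. Note that $\epsilon\le\gamma\delta$. The construction first moves mass by about $2\epsilon$, then cancels a periodic error, and finally adds mass that does not move.

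*Step* 1. Let $U$ have the smooth density $\pi(u)\propto\exp[-1/\{\eta^2/4-(u-1)^2\}]$ on $J_{\eta/2}$. Apply Lemma A4 with
$$
\sigma(u)^2=\{z(u+2\epsilon)-z(u)\}/(2\epsilon),\qquad t=\gamma\sigma(U)^2/L,\qquad\zeta=z(U)+bt.
$$
Put $x=(\gamma/L)^{1/2}\xi$ and condition on $|x|\le x_0$, which is a negligible change for small $\gamma$. The resulting measures $A_1$ and $B_1$ are such that $\mathcal SA_1$ and $B_1$ are the laws of
$$
z^{-1}\{z(U)+\sigma(U)x\}+\epsilon,\qquad z^{-1}\{z(U+2\epsilon)+\sigma(U)x\}.
$$
For fixed $x$, both maps of $U$ are diffeomorphisms close to the identity. Let $u_1(\omega)$ and $u_2(\omega)$ be their inverses on $J_\eta$. The difference of the conditional densities is $r_x=\pi(u_1)u_1'-\pi(u_2)u_2'$, which is supported inside $J_\eta$.

These functions are smooth in $(\omega,x,\epsilon)$, uniformly in $\delta$. At $\epsilon=0$ one has $u_1=u_2$, while at $x=0$ one has $u_1=\omega-\epsilon$ and $u_2=\omega-2\epsilon$. A smooth function that vanishes both at $\epsilon=0$ and at $x=0$ is $O(\epsilon|x|)$, so
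$$
|u_1-u_2-\epsilon|+|\log(u_1'/u_2')|+|r_x-r_0|\le C\epsilon|x|,\qquad r_0=\mathcal S\pi-\mathcal S^2\pi.\tag{A6}
$$
Where $\pi>0$, the derivative of $\log\pi$ is at least $c$ to the left of $J_{\eta/8}$ and at most $-c$ to its right. For small $x_0$, (A6) therefore gives $r_x\ge0$ to the left of $J_{\eta/4}$ and $r_x\le0$ to its right.

Let $r=Er_x$, the density of $\mathcal SA_1-B_1$, and define
$$
\mu_-=\sum_{j\ge0}\mathcal S^jr,\qquad\mu_+=-\sum_{j<0}\mathcal S^jr,\qquad P=\mu_--\mu_+.
$$
Then $\mu_-$ is nonnegative to the left of $J_{\eta/4}$ and zero to the left of $J_\eta$. The same holds for $\mu_+$ on the right. Each sum has $O(1/\epsilon)$ nonzero terms, so by (A6),
$$
\mu_-\ge\mathcal S\pi-Cx_0\ge c_4\quad\text{on }J_{\eta/4}.\tag{A7}
$$

The function $P$ has period $\epsilon$. Since the translates of $r_0$ telescope, $P=\sum_{j\in\mathbb Z}\mathcal S^j(r-r_0)$. Because $Ex=0$ and $Ex^2\le1/L$, Taylor expansion in $x$ bounds the first six derivatives of $r-r_0$ by $C/L$. Its Fourier transform is thus at most $CL^{-1}|y|^{-6}$ at frequency $y$, and it vanishes at zero. Poisson summation gives $|P^{(l)}|\le C\epsilon^2/L$ for $0\le l\le3$, and shows that $P$ has mean zero. Adding a constant to a primitive yields an $\epsilon$-periodic function $Q>0$ with
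$$
Q'=-P,\qquad|Q^{(l)}|\le Q\le C\epsilon^2/L\quad(1\le l\le4).
$$

*Step* 2. Let
$$
\Lambda(\omega)=[1+\exp\{-8L(\omega-1)/\eta\}]^{-1},\qquad w=\Lambda-\mathcal S\Lambda,\qquad f=wQ.
$$
The logistic function satisfies $|\Lambda^{(l+1)}|\le CL^l\Lambda'$, and $w$ is an integral of translates of $\Lambda'$. Hence $|f^{(l)}|\le CL^lf$ for $l\le4$. Also $0<w<1$, and outside $J_{\eta/4}$ both $w$ and $\min(\Lambda,1-\Lambda)$ are at most $\exp(-4L|\omega-1|/\eta)$.

Fix a smooth cut-off $\chi$, equal to one on $J_{\eta/2}$ and supported in $J_\eta$. Put $\theta=\theta_0/L^2$ and
$$
F=(\chi f)\circ z^{-1}/(2b\theta),\qquad\mathcal D_\pm=1\pm b\theta\partial-\theta\partial^2/2,\qquad g=\mathcal D_+\mathcal D_-F.
$$
Since $\theta L^2=\theta_0$ and $b\theta L\le\theta_0$, a small $\theta_0$ ensures $g\ge F/2\ge0$ on $z(J_{\eta/2})$. With $\theta_0$ now fixed, the relation $\epsilon L/b=\gamma$ gives
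$$
|g|+|\mathcal D_\pm F|\le C\gamma\,w\circ z^{-1}.\tag{A8}
$$
In particular, the negative part of $g$ is negligible.

Give $\zeta$ the signed density $g$, and let $t$ be independent and exponential with mean $\theta$. Fourier transformation shows that $\zeta\mp bt+t^{1/2}\xi$ has density $\mathcal D_\mp^{-1}g=\mathcal D_\pm F$. Let $A_2$ and $B_2$ be the images of these two signed measures under $z^{-1}$. As densities,
$$
A_2-B_2=(\chi f)'.
$$
Discarding the negative part of $g$ and the event $t>t_0/L$ is a negligible change if $\theta_0\le t_0$. By Lemma A4, $(A_2,B_2)$ differs negligibly from an attainable pair.

*Step* 3. Define
$$
\nu=\mu_-+(\Lambda Q)'=(1-\Lambda)\mu_-+\Lambda\mu_++\Lambda'Q,\qquad\mu=\nu-A_2.
$$
On $J_{\eta/4}$, (A7) and (A8) give $\mu\ge c_4-|P|-C\gamma\ge0$ for small $\gamma$. To the left of this interval $\mu$ differs negligibly from $\mu_-$, and to the right from $\mu_+$. So $\mu$ differs negligibly from a positive measure on $J_\eta$.

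Consequently $A=A_1+A_2+\mu$ and $B=B_1+B_2+\mu$ differ negligibly from an attainable pair of mass at least one. Periodicity of $Q$ gives $\nu-\mathcal S\nu=r+f'$, and therefore
$$
\mathcal SA-B=r+\mathcal S\nu-\nu+A_2-B_2=\{(\chi-1)f\}',
$$
which is negligible. Passing to the attainable pair and normalizing completes the proof. □

*Proof of Theorem* 3(b). Take $k=\lfloor s/16\rfloor$, $\delta=\eta Rs^{-1/2}/2$ and $L=k+\log(C_3n)$. Let $G$ attain the pair $(A,B)$ of Lemma A5.

In the first model, the leading $d\times d$ block of $\Omega$ has law $G$, and $\Delta_0={\rm diag}(\delta I_d,\delta I_d,0)$. In the second, that block is $\omega I_d$ with $\omega\sim A$, and $\Delta_0={\rm diag}\{(\delta+\epsilon)I_d,\delta I_d,0\}$. In both, $\Omega$ is block diagonal and its remaining block is the identity. By (A4), the two laws of $X$ coincide and the two laws of $Y$ differ negligibly. The laws of the whole data are thus within total variation distance $Cne^{-L}\le1/10$ for large $C_3$.

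Finally, in both models rotate each coordinate pair $(j,d+j)$, for $j\le d$, through 45 degrees. The first $\Delta_0$ is unchanged. The second now has $4d\le s$ nonzero entries, including $d\ge s/8$ edges of magnitude
$$
\epsilon/2=\gamma\delta k/(2L)\ge c\psi s^{-1/2}.
$$
Both models satisfy Conditions 1 and 2. Their difference matrices are at Frobenius distance $\epsilon d^{1/2}\ge c\psi$, so the two-point testing bound gives the last assertion. □
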